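# The asymptotic worst-case number of block Lanczos steps for the orthogonal Procrustes problem with at least two columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Francisco, Viloche Bazán and Weber Mendonça proposed a block Lanczos scheme for minimizing $\|AX-B\|_F$ over matrices with $p$ orthonormal columns. They observed that clustered singular values help it and that ill-conditioning does not harm it. We determine how far these observations extend to the worst case, assuming exact arithmetic and exact local minimization of each projected problem. Let the squared singular values of $A$ lie in an infinite compact set $E$ with largest accumulation point $e_*$, and let $A^TB$ have fixed rank $p\ge2$. Over all dimensions and all such data, the largest number of steps needed to reduce the first-order residual to $\varepsilon$ is $\big(p\int_E(e_*-t)\,dt+o(1)\big)\varepsilon^{-2}$ as $\varepsilon\to0$. When $E$ is an interval, an explicit example forces order $\varepsilon^{-2}$ steps whichever stationary points of the projected problems are chosen.

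*Keywords:* Orthogonal Procrustes problem; Block Lanczos bidiagonalization; Clustered singular values; Worst-case complexity

## 1. Introduction

Matching two configurations of points by an orthogonal transformation is a recurring task in data analysis. It leads to the orthogonal Procrustes problem

$$\text{minimize}\quad f(X)=\|AX-B\|_F^2\qquad\text{s.t.}\quad X^TX=I,\quad X\in\mathbb R^{m\times p},\tag{1}$$

where $A\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{m\times p}$. Global minimization is NP-hard [9], and practical methods stop when a first-order residual is small.

For large $m$, Francisco, Viloche Bazán and Weber Mendonça [4] introduced a scheme called PBLDM. It restricts (1) to the growing subspaces produced by block Lanczos bidiagonalization and treats each projected problem by a non-monotone gradient method. In their experiments the number of block steps was closely related to the number of clusters of singular values of $A$, and ill-conditioning did not harm convergence. They give no bound on the number of steps.

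In this paper we find the best possible bound, to leading order, in terms of the location of the singular values. Let $E\subset[0,\infty)$ be an infinite compact set with largest accumulation point $e_*$. Let $N_p(E,\varepsilon)$ be the worst-case number of steps needed to reach residual $\varepsilon$ when the spectrum of $A^TA$ lies in $E$ and $A^TB$ has rank $p$. We assume exact arithmetic, and that each projected problem is solved to a stationary point satisfying a second-order condition that holds at every local minimizer. We prove that

$$\lim_{\varepsilon\to0}\varepsilon^2N_p(E,\varepsilon)=p\,\mathcal I(E),\qquad \mathcal I(E)=\int_E(e_*-t)\,dt,\qquad\text{for every }p\ge2.\tag{2}$$

The integral is unchanged by translating $E$ or by adding finitely many points to it. In this sense the insensitivity to ill-conditioning seen in [4] is a general fact. In contrast, no bound in terms of the number of clusters is possible: one cluster of positive width can force order $\varepsilon^{-2}$ steps. Each cluster contributes its width times the distance from its midpoint to $e_*$.

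For $p=1$ the scheme is essentially the Lanczos trust-region method of Gould et al. [5]. Linear rates for that method were proved by Zhang, Shen and Li [11] and by Jia and Wang [6], who also bound the residual. Feng and Wu [3] give a priori estimates for a block method with orthogonality constraints. These estimates involve the optimal multipliers of the individual problem and are not uniform in $B$. The gap-free bound of Carmon and Duchi [1] for $p=1$ concerns the objective value and depends on the component of the linear term along the lowest eigenvector.

The closest worst-case results known to us concern the single-vector symmetric eigenvalue problem. Scott [8] constructed starting vectors that delay the Lanczos method as long as possible. Kuczyński [7] studied worst-case residuals, and the order $k^{-1/2}$ for Ritz pairs after $k$ steps already appears there. To our knowledge, neither a bound that is sharp for each spectral set nor its exact constant was known, for (1) or for the block eigenvalue problem.

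The main difficulty in the upper bound is that local minimizers at successive steps may be unrelated, so their objective values need not decrease. We show that their residuals are nevertheless controlled by the decrease of the smallest Ritz values, with a summable error independent of $B$. The tool is a discrete form of the IMS localization formula for Schrödinger operators [2]. For the lower bound, we interleave $p$ Lanczos processes so that one of them has a residual above the tolerance at every step.

Section 2 states the algorithm, Section 3 proves the upper bound, and Section 4 contains the matching examples and the application to clusters. Section 5 concludes.

Throughout, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product, $\|\cdot\|$ the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\mathrm{Tr}$ the trace. The symbol $\preceq$ denotes the positive semidefinite order. We write $H-t$ for $H-tI$.

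## 2. Model algorithm

Put $H=A^TA$ and $G=A^TB$, and suppose that $G$ has rank $p$. Define

$$\mathcal K_k=\operatorname{range}\,[\,G,\ HG,\ \dots,\ H^{k-1}G\,].$$

In the absence of breakdown, this is the range of the matrix $\bar V_k$ generated in [4, Algorithm 3]. If a block loses rank, our definition corresponds to discarding dependent columns.

Let $\mathcal V_1=\mathcal K_1$, and let $\mathcal V_j$ be the orthogonal complement of $\mathcal K_{j-1}$ in $\mathcal K_j$. Then $H$ is block tridiagonal with respect to the spaces $\mathcal V_j$. Let $P_k$ be the orthogonal projector onto $\mathcal K_k$, and let $H_k$ be the restriction of $P_kH$ to $\mathcal K_k$. The $k$th projected problem is

$$\text{minimize}\quad f(X)\qquad\text{s.t.}\quad X^TX=I,\quad\operatorname{range}X\subseteq\mathcal K_k.\tag{3}$$

A feasible point of (3) is *stationary* if

$$H_kX-XM=G\quad\text{for some symmetric }M\in\mathbb R^{p\times p}.\tag{4}$$

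We call a stationary point *admissible* if

$$\langle z,Hz\rangle\ge\lambda_{\max}(M)\|z\|^2\quad\text{for all }z\in\mathcal K_k\text{ with }X^Tz=0.\tag{5}$$

This is the standard second-order necessary condition, restricted to the tangent directions $zv^T$ with $v\in\mathbb R^p$; see [12] for optimality conditions for (1). Thus every local minimizer of (3) is admissible.

**Algorithm 1** *(PBLDM with exact inner solves).* Choose $\varepsilon>0$ and set $k\leftarrow1$.

**Step 1.** Find a stationary point $X_k$ of (3), with multiplier $M_k$.

**Step 2.** Compute

$$R_k=HX_k-X_kM_k-G=(I-P_k)HX_k.\tag{6}$$

**Step 3.** If $\|R_k\|_F\le\varepsilon$, stop. Otherwise set $k\leftarrow k+1$ and return to Step 1.

The matrix $R_k$ is half the projection of $\nabla f(X_k)$ onto the tangent space of the feasible set of (1). A different normalization of the stopping test only rescales $\varepsilon$.

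## 3. Convergence analysis

We make the following assumptions.

**A1.** The spectrum of $H$ lies in an infinite compact set $E\subset[0,\infty)$, whose largest accumulation point is $e_*$.

**A2.** The matrix $G$ has rank $p$.

**A3.** Every $X_k$ is admissible.

We define $N_p(E,\varepsilon)$ as the supremum of the stopping index over all $m$, $A$, $B$ and all choices in Step 1 that satisfy A1–A3. In this section $p\ge1$ is arbitrary.

Put $L=\max E-\min E$. Subtracting $(\max E+\min E)/2$ from $H$ shows that

$$|\langle y,Hz\rangle|\le\tfrac L2\|y\|\|z\|\quad\text{whenever }y\perp z.\tag{7}$$

Let $\theta_1^k\le\theta_2^k\le\cdots$ be the eigenvalues of $H_k$, that is, the Ritz values. Put $\Delta_i^k=\theta_i^k-\theta_i^{k+1}$. By interlacing, $\Delta_i^k\ge0$ and $\sum_k\Delta_i^k\le L$. If $\mathcal V_{k+1}=\{0\}$, then $R_k=0$. Otherwise $\dim\mathcal K_k\ge k$.

Fix a number $b\le\max E$. We call step $k$ *regular* if

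$$k\ge3p+4,\qquad\mathcal V_{k+1}\ne\{0\},\qquad\theta_{p+1}^k\le b,\qquad\langle z,Hz\rangle\le b\|z\|^2\ \text{ on }\mathcal V_{k+1}.$$

For a regular step and $0\le d\le p+1$, define

$$\Psi_d^k=\sum_{i=1}^d(b-\theta_i^{k+1})\Delta_i^k+\Big(\sum_{i=1}^d\Delta_i^k\Big)^2.\tag{8}$$

Since $0\le b-\theta_i^{k+1}\le L$, these numbers are nonnegative and nondecreasing in $d$, and

$$\sum_{k\text{ regular}}\Psi_{p+1}^k\le\Lambda:=(p+1)(p+2)L^2.\tag{9}$$

The first lemma bounds the residual of any subspace whose Rayleigh trace is nearly minimal.

**Lemma 1.** *Let step $k$ be regular and put $C=(I-P_k)H$. Let $W$ have $d\le p+1$ orthonormal columns in $\mathcal K_k$, and define its excess by $\omega=\mathrm{Tr}(W^THW)-\sum_{i\le d}\theta_i^k$. Then*

$$\|CW\|_F^2\le\Psi_d^k+(p+2)L\omega.$$

**Proof.** Let the columns of $V$ be an orthonormal basis of $\mathcal V_{k+1}$. Put $F=V^THW$, so that $\|F\|_F=\|CW\|_F$, and put $\Sigma=b-W^THW$. By regularity,

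$$S:=\begin{bmatrix}\Sigma&-F^T\\-F&0\end{bmatrix}\preceq[W\ V]^T(b-H)[W\ V].$$

Let $\lambda_i$ and $\sigma_i$ be the eigenvalues of $S$ and $\Sigma$, in nonincreasing order. Interlacing gives

$$\sigma_i\le\lambda_i\le b-\theta_i^{k+1}\quad(i\le d),\qquad\lambda_i\le0\quad(i>d).$$

It also shows that the numbers $\omega_i=b-\theta_i^k-\sigma_i$ are nonnegative. Their sum is $\omega\le dL$, and $\lambda_i-\sigma_i\le\Delta_i^k+\omega_i$.

The traces of $S$ and $S^2$ give

$$\sum_{i>d}|\lambda_i|=\sum_{i\le d}(\lambda_i-\sigma_i),\qquad2\|F\|_F^2=\sum_{i\le d}(\lambda_i-\sigma_i)(\lambda_i+\sigma_i)+\sum_{i>d}\lambda_i^2.$$

Therefore

$$\|F\|_F^2\le\sum_{i\le d}(b-\theta_i^{k+1})(\Delta_i^k+\omega_i)+\frac12\Big(\sum_{i\le d}\Delta_i^k+\omega\Big)^2\le\Psi_d^k+L\omega+\omega^2.$$

Since $\omega\le(p+1)L$, the result follows. □

Lemma 1 gives little when applied to $X_k$ itself, because the linear term of $f$ can make the excess large. We remove the influence of that term by cutting off the first Lanczos blocks. We identify a real sequence $\psi=(\psi_1,\dots,\psi_k)$ with the operator on $\mathcal K_k$ that multiplies $\mathcal V_j$ by $\psi_j$.

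**Lemma 2.** *Let step $k$ be regular, and put*

$$\mu=\lambda_{\max}(M_k),\qquad\ell=\Big\lfloor\frac{k-1}{3p+3}\Big\rfloor,\qquad\eta=\frac{(p+1)L}{\ell^2}.$$

*There is a sequence $\chi$ with $0\le\chi_j\le1$, $\chi_1=0$ and $\chi_k=1$ that has the following property. Let the columns of $U$ be at most $p$ orthonormal eigenvectors of $H_k$ with eigenvalues at most $\mu$, and let $Q=I-UU^T$ on $\mathcal K_k$. If*

$$y\in\mathcal K_k,\qquad\|y\|=1,\qquad t\le\mu,\qquad(H_k-t)y\in\mathcal V_1,\tag{10}$$

*then $\langle Q\chi y,(H_k-t)Q\chi y\rangle\le\eta$.*

**Proof.** Put $q(v,w)=\langle v,(H_k-\mu)w\rangle$. By (5), $q$ has at most $p$ negative eigenvalues. Consider the $p+1$ subspaces

$$\bigoplus_{a<j<a+3\ell}\mathcal V_j,\qquad a=1,\ 1+3\ell,\ \dots,\ 1+3p\ell.$$

They are mutually orthogonal, and by block tridiagonality they are also $q$-orthogonal. Hence $q$ is positive semidefinite on at least one of them. Fix the corresponding $a$.

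Let $\chi_j$ equal $0$ for $j\le a+\ell$ and $1$ for $j\ge a+2\ell$. Let $\phi_j$ equal $0$ for $j\le a$ and for $j\ge a+3\ell$, and $1$ for $a+\ell\le j\le a+2\ell$. Complete both sequences by linear interpolation. Each $\psi\in\{\chi,\phi,\chi\phi\}$ satisfies $\psi_1=0$ and $|\psi_{j+1}-\psi_j|\le1/\ell$.

Let $(y,t)$ satisfy (10), and let $y_j$ be the component of $y$ in $\mathcal V_j$. We have $\langle\psi^2y,(H_k-t)y\rangle=0$. Subtracting this quantity and using (7), we obtain the localization estimate

$$\langle\psi y,(H_k-t)\psi y\rangle=-\sum_{j<k}(\psi_{j+1}-\psi_j)^2\langle y_{j+1},Hy_j\rangle\le\frac L{2\ell^2}.\tag{11}$$

Since $t\le\mu$, it follows that $q(\psi y,\psi y)\le L/(2\ell^2)$.

The commutator $D=H_k\chi-\chi H_k$ involves only blocks on which $\phi=1$, so $D=\phi D\phi$. If $(y',t')$ also satisfies (10), then

$$|\langle y',Dy\rangle|=|q(\phi y',\chi\phi y)-q(\chi\phi y',\phi y)|\le\frac L{\ell^2}.\tag{12}$$

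Here we used the Cauchy–Schwarz inequality for $q$, which is valid because all four vectors lie in the chosen subspace.

Finally, $(H_k-t)\chi y=Dy$, and $Q$ commutes with $H_k$. Thus

$$\langle Q\chi y,(H_k-t)Q\chi y\rangle=\langle\chi y,(H_k-t)\chi y\rangle-\sum_i\langle u_i,\chi y\rangle\langle u_i,Dy\rangle,$$

where the $u_i$ are the columns of $U$. Each $u_i$ satisfies (10) with its own eigenvalue. By (11) and (12), the right-hand side is at most $(p+\frac12)L/\ell^2$. □

The next lemma is the central estimate. The coefficient $1$ in front of $\Psi_p^k$ is what produces the exact constant in (2).

**Lemma 3.** *For every $\tau\in(0,1)$ there is a constant $c(p,\tau)$ such that, at every regular step,*

$$\|R_k\|_F^2\le\Psi_p^k+(2p+1)\tau\,\Psi_{p+1}^k+c(p,\tau)\frac{L^2}{k^2}.\tag{13}$$

**Proof.** Write $X=X_k$ and take $\mu,\eta,\chi$ from Lemma 2. After multiplying $X$ and $G$ on the right by an orthogonal matrix, we may assume that $M_k=\operatorname{diag}(\mu_1,\dots,\mu_p)$. By (4), the $i$th column of $X$ satisfies (10) with $t=\mu_i$.

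*Choice of a spectral gap.* Put $\kappa=\tau^2/4$ and $K=2p/\kappa^2$. At most $p$ of the numbers $\mu-\theta_i^k$ are positive. Hence, for some $g\in\{\eta,K\eta,\dots,K^p\eta\}$, none of them lies in $(g,Kg]$.

Let $\theta_1^k,\dots,\theta_s^k$ be the Ritz values below $\mu-Kg$, where $0\le s\le p$. Let $U$ contain corresponding orthonormal eigenvectors, and set

$$Q=I-UU^T,\qquad\nu=\mu-g,\qquad Z=Q\chi X.$$

Then $H_k\succeq\nu$ on the range of $Q$. Since $\|Z\|\le1$ and $\mu_i-\nu\le g$, Lemma 2 applied to the columns of $X$ gives

$$Z^T(H_k-\nu)Z\succeq0,\qquad\mathrm{Tr}\big(Z^T(H_k-\nu)Z\big)\le p(\eta+g)\le2pg.\tag{14}$$

Applied to a column $u_i$ of $U$, the same lemma gives $(K-1)g\|Q\chi u_i\|^2\le\eta\le g$. Consequently,

$$\|Q\chi-\chi Q\|=\|Q\chi U\|\le\sqrt{p/(K-1)}\le\kappa.\tag{15}$$

*At most $p-s$ singular values of $Z$ exceed $\tau$.* Suppose otherwise. Then $\|Zv\|\ge\tau\|v\|$ on a subspace of $\mathbb R^p$ of dimension $p-s+1$. By counting dimensions, there are $v$ in this subspace and $a\in\mathbb R^s$, not both zero, with $X^T(Ua+Zv)=0$. From (5) and (14),

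$$0\le\langle Ua+Zv,(H_k-\mu)(Ua+Zv)\rangle\le-Kg\|a\|^2+2pg\|v\|^2.$$

So $v\ne0$, and after normalizing $\|v\|=1$ we have $\|a\|\le\kappa$. The unit vector $x=Xv$ then satisfies $\langle x,Zv\rangle=-\langle x,Ua\rangle\le\kappa$. On the other hand, (15) and $\chi\succeq\chi^2$ give

$$\langle x,Zv\rangle=\langle Qx,Q\chi x\rangle\ge\langle Qx,\chi Qx\rangle-\kappa\ge\|\chi Qx\|^2-\kappa\ge(\tau-\kappa)^2-\kappa.$$

This is a contradiction, because $(\tau-\kappa)^2\ge9\tau^2/16>2\kappa$.

*Estimate of the residual.* Let $Z=\sum_i\zeta_iw_iv_i^T$ be a singular value decomposition with all $\zeta_i>0$, and put $\omega_i=\langle w_i,(H_k-\nu)w_i\rangle\ge0$. By (14), $\sum_i\zeta_i^2\omega_i\le2pg$.

Let $W$ consist of $U$ and the vectors $w_i$ with $\zeta_i>\tau$. We have just shown that $W$ has at most $p$ columns. Since $\theta_j^k\ge\nu$ for $j>s$, its excess is at most $\sum_{\zeta_i>\tau}\omega_i\le2pg/\tau^2$. Likewise, each matrix $[U\ w_i]$ has at most $p+1$ columns and excess at most $\omega_i$. Lemma 1 yields

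$$\|CW\|_F^2\le\Psi_p^k+\frac{2p(p+2)Lg}{\tau^2},\qquad\sum_{\zeta_i\le\tau}\zeta_i^2\|Cw_i\|^2\le p\tau^2\Psi_{p+1}^k+2p(p+2)Lg.$$

The operator $C$ vanishes on $\mathcal K_{k-1}$ and $\chi_k=1$, so $R_k=C\chi X$. Moreover,

$$\chi X=WW^T\chi X+\sum_{\zeta_i\le\tau}\zeta_iw_iv_i^T,\qquad\|W^T\chi X\|\le1.$$

Hence

$$\|R_k\|_F^2\le(1+\tau)\|CW\|_F^2+\frac2\tau\sum_{\zeta_i\le\tau}\zeta_i^2\|Cw_i\|^2.$$

Now (13) follows from $\Psi_p^k\le\Psi_{p+1}^k$, $g\le K^p(p+1)L/\ell^2$ and $\ell\ge(k-1)/(6p+6)$. □

It remains to sum (13). The point is that Ritz values cross the gaps of $E$ in a negligible number of steps.

**Theorem 4.** *For every $p\ge1$ and every infinite compact set $E\subset[0,\infty)$,*

$$\limsup_{\varepsilon\to0}\varepsilon^2N_p(E,\varepsilon)\le p\,\mathcal I(E).$$

**Proof.** Fix $\delta>0$ and take $b=\min\{e_*+\delta,\max E\}$. The set $E\cap(b,\infty)$ is finite. Let $r$ be $p$ times its cardinality.

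On the invariant space $\bigcup_k\mathcal K_k$, every eigenspace of $H$ is spanned by projections of the $p$ columns of $G$. So $H$ has at most $r$ eigenvalues above $b$ on this space. It follows that $\theta_{p+1}^k\le b$ once $\dim\mathcal K_k\ge r+p+1$. Also, $H$ does not couple distinct blocks $\mathcal V_j$ whose indices have the same parity. Hence at most $2r$ blocks contain a vector with Rayleigh quotient above $b$. Thus, for any $k_0\ge3p+4+r$, all but at most $2r$ of the steps $k>k_0$ with $R_k\ne0$ are regular.

Call a regular step *good* if $\Psi_p^k\le\delta^2$. By (9), at most $\Lambda/\delta^2$ regular steps are not good.

At a good step, (8) gives $\sum_{i\le p}\Delta_i^k\le\delta$. Apply Lemma 1 to the first $p$ Ritz vectors, whose excess is zero. Each has residual norm at most $\delta$, so $\operatorname{dist}(\theta_i^k,E)\le\delta$ for $i\le p$. Therefore

$$[\theta_i^{k+1},\theta_i^k]\subseteq E_\delta:=\{t\le e_*+\delta\mid\operatorname{dist}(t,E)\le2\delta\},\qquad\Psi_p^k\le\sum_{i=1}^p\int_{\theta_i^{k+1}}^{\theta_i^k}(e_*+3\delta-t)\,dt.$$

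For fixed $i$ these intervals have disjoint interiors. Summing (13) over the good steps $k>k_0$, we find that the number of steps with $\|R_k\|_F>\varepsilon$ is at most

$$k_0+2r+\frac\Lambda{\delta^2}+\frac1{\varepsilon^2}\left[p\int_{E_\delta}(e_*+3\delta-t)\,dt+(2p+1)\tau\Lambda+\frac{c(p,\tau)L^2}{k_0}\right].$$

This bound is independent of $m$, $A$, $B$ and the choices in Step 1. Multiply by $\varepsilon^2$, and let $\varepsilon\to0$, then $k_0\to\infty$, and finally $\tau,\delta\to0$. The sets $E_\delta$ decrease to $E\cap[0,e_*]$, and the rest of $E$ is countable. This proves the theorem. □

**Remark 1.** There is also a non-asymptotic bound. Take $b=\max E$ and $\tau=1/2$ in Lemma 3, and use (7) for the first $3p+3$ steps. Then $\sum_k\|R_k\|_F^2\le c_pL^2$, where $c_p$ depends only on $p$. Hence $N_p(E,\varepsilon)\le1+c_pL^2/\varepsilon^2$ for every $\varepsilon>0$.

## 4. Worst-case examples

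We first show that Theorem 4 is sharp for every $E$ when $p\ge2$. We then give an explicit example that does not rely on A3, and apply the results to the spectra tested in [4].

The construction uses a known approximation property of tridiagonal matrices (cf. Tomei [10]). We prove the case that we need.

**Lemma 5.** *Let $J$ be symmetric and block diagonal, with simple spectrum and blocks of order at most two. Suppose that its $2\times2$ blocks have positive off-diagonal entries. Then $J$ is a limit of symmetric tridiagonal matrices with the same spectrum and with all subdiagonal entries positive.*

**Proof.** Write $J=O\operatorname{diag}(\lambda^0)O^T$, where $O$ is orthogonal with the same block structure. Let $F$ have ones on its first subdiagonal and superdiagonal and zeros elsewhere. The matrix

$$J(\lambda,s)=O\operatorname{diag}(\lambda)O^T+sF$$

is tridiagonal. Near $(\lambda^0,0)$ its suitably ordered eigenvalues form a smooth function of $(\lambda,s)$, equal to $\lambda$ when $s=0$. The implicit function theorem gives $\lambda(s)\to\lambda^0$ such that $J(\lambda(s),s)$ has the spectrum of $J$. For small $s>0$ its subdiagonal entries are positive. □

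In the next theorem the size $\gamma$ of the linear term stays fixed as $\varepsilon\to0$. For $\gamma>0$, define

$$\mathcal I_\gamma(E)=\int_{E\cap(-\infty,\,e_*-\gamma]}\Big(e_*-t-\frac{\gamma^2}{e_*-t}\Big)\,dt.$$

**Theorem 6.** *Let $p\ge2$, let $E\subset[0,\infty)$ be infinite and compact, and let $\gamma>0$ and $0<c<p\,\mathcal I_\gamma(E)$. For all sufficiently small $\varepsilon$, with $n=\lceil c/\varepsilon^2\rceil$ and $m=(n+1)p$, there are a nonsingular $A$ and a matrix $B$ such that:*

*(i) the spectrum of $A^TA$ lies in $E$, and $G^TG=\gamma^2I$;*

*(ii) $\dim\mathcal K_k=kp$ for $k\le n+1$;*

*(iii) for every $k\le n$, every admissible point of (3) has $\|R_k\|_F>\varepsilon$.*

**Proof.** *Choice of eigenvalues.* Choose $b<e_*$, $\bar t<b-\gamma$ and $\xi>1$ such that

$$p\int_{E\cap[0,\bar t]}\rho(t)\,dt>\xi c,\qquad\text{where}\quad\rho(t)=b-t-\frac{\gamma^2}{b-t}.$$

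The function $\rho$ is positive and decreasing on $[0,\bar t]$. For small $\varepsilon$ the integral exceeds $(n+p)\xi\varepsilon^2/p$. For $2-p\le j\le n$, let $t_j$ be the largest solution of

$$\int_{E\cap[t_j,\bar t]}\rho(t)\,dt=\frac{(j+p)\xi\varepsilon^2}p.$$

These points are positive and strictly decreasing. They belong to $E$ because $E$ is closed. Moreover, $(t_{k-p}-t_k)\rho(t_k)\ge\xi\varepsilon^2$ for $2\le k\le n$. We can therefore pick $\alpha_k\in(t_k,t_{k-p})$, different from every $t_j$, with

$$\sqrt\xi\,\varepsilon^2<(\alpha_k-t_k)\rho(t_k)<\xi\varepsilon^2.$$

We have $\alpha_k-t_k\le\xi\varepsilon^2/\rho(\bar t)$, and $\log\rho$ is uniformly continuous on $[0,\bar t]$. Hence, for small $\varepsilon$,

$$(\alpha_k-t_k)\rho(\alpha_k)>\varepsilon^2,\qquad2\le k\le n.\tag{16}$$

*A decoupled model.* We build $p$ block diagonal matrices $J_1,\dots,J_p$, each of order $n+1$. For $k=1,\dots,n$, place a $2\times2$ block in rows and columns $k,k+1$ of the matrix $J_i$ with $i\equiv k\pmod p$. These blocks do not overlap, because $p\ge2$. All other blocks have order one.

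The set $E\cap(b,\infty)$ is infinite. Fix two points $h'>h''$ in it, independently of $\varepsilon$. The block with $k=1$ has diagonal entries $(h'+h'')/2$ and off-diagonal entries $\beta_1=(h'-h'')/2$. We may assume that $\beta_1>\varepsilon$. For $k\ge2$, the $k$th block is

$$\begin{bmatrix}\alpha_k&\beta_k\\\beta_k&t_k+h_k-\alpha_k\end{bmatrix},\qquad\beta_k=\sqrt{(\alpha_k-t_k)(h_k-\alpha_k)},$$

with eigenvalues $t_k$ and $h_k$. Choose the numbers $h_k$ and all the blocks of order one as further distinct points of $E\cap(b,\infty)$.

Then $H^0=J_1\oplus\dots\oplus J_p$ has simple positive eigenvalues, all in $E$. Let the $i$th column of $G$ be $\gamma$ times the first coordinate vector of the $i$th summand. Let $\mathcal L_k$ be spanned by the first $k$ coordinate vectors of every summand.

*Residuals in the model.* Fix $k\le n$ and let $T$ be the compression of $H^0$ to $\mathcal L_k$. Let $X$ have orthonormal columns in $\mathcal L_k$ and satisfy (4) and (5), with $H^0$ and $\mathcal L_k$ in place of $H$ and $\mathcal K_k$. We claim that $R=H^0X-XM-G$ satisfies $\|R\|_F>\varepsilon$.

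The compression cuts only the $k$th $2\times2$ block. If $u$ is the first coordinate vector of that block, then

$$\|R\|_F=\beta_k\|X^Tu\|.\tag{17}$$

For $k=1$ the range of $X$ is $\mathcal L_1$, so $\|R\|_F=\beta_1>\varepsilon$.

Let $k\ge2$. Call the span of $\mathcal L_1$ and the second coordinate vector of $J_1$ the *head*, and call its orthogonal complement in $\mathcal L_k$ the *tail*. Both are invariant under $T$. The head contains the range of $G$, and $T\succeq b$ there. The tail contains $u$, and $Tu=\alpha_ku$. The other eigenvalues of $T$ are $t_2,\dots,t_{k-1}$ and numbers above $b$. So $\alpha_k$ is simple and, since $\alpha_k<t_{k-p}$, at most $p-1$ eigenvalues of $T$ lie below it.

Suppose that $Mv=tv$ with $\|v\|=1$ and $t\le\alpha_k$. Then $(T-t)Xv=Gv$, so the head component of $Xv$ has norm at most $\gamma/(b-\alpha_k)$. If $Z$ denotes the tail component of $X$, we obtain

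$$TZv=tZv,\qquad\|Zv\|^2\ge1-\frac{\gamma^2}{(b-\alpha_k)^2}>0.\tag{18}$$

We next show that $\alpha_k$ is an eigenvalue of $M$. Suppose not. Equation (4) gives $u^TX(\alpha_k-M)=0$, so $X^Tu=0$. By (5), all eigenvalues of $M$ then lie below $\alpha_k$. Since $TZ=ZM$, the range of $Z$ lies in the span of the eigenvectors of $T$ with eigenvalues below $\alpha_k$. Hence $Z$ has rank at most $p-1$. Its kernel is nontrivial and invariant under $M$, so it contains an eigenvector of $M$. This contradicts (18).

We may therefore apply (18) with $t=\alpha_k$. In that case $Zv$ is a multiple of $u$, so $\|X^Tu\|\ge\|Zv\|$. By (16)–(18),

$$\|R\|_F^2\ge(\alpha_k-t_k)(b-\alpha_k)\Big(1-\frac{\gamma^2}{(b-\alpha_k)^2}\Big)=(\alpha_k-t_k)\rho(\alpha_k)>\varepsilon^2.$$

This proves the claim.

*Restoring the couplings.* Apply Lemma 5 to each $J_i$. We obtain matrices $H^s$, with the spectrum of $H^0$, that tend to $H^0$ as $s\downarrow0$. Their summands have nonzero subdiagonals, so the Krylov spaces of $(H^s,G)$ are exactly the spaces $\mathcal L_k$. Thus $A=(H^s)^{1/2}$ and $B=A^{-1}G$ satisfy (i) and (ii).

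Suppose that (iii) fails along a sequence $s\to0$. After passing to a subsequence, it fails at a fixed $k$, at points $X^s$ converging to some $X$. The multipliers $(X^s)^T(H^sX^s-G)$ converge as well. Equation (4) passes to the limit. So does (5), because it can be written as

$$(P_k-XX^T)\big(H-\lambda_{\max}(M)\big)(P_k-XX^T)\succeq0.$$

The limit has $\|R\|_F\le\varepsilon$, contradicting the claim. Hence (iii) holds for small $s$. □

Our main result now follows.

**Theorem 7.** *For every $p\ge2$ and every infinite compact set $E\subset[0,\infty)$, the worst-case stopping index of Algorithm 1 under A1–A3 satisfies*

$$\lim_{\varepsilon\to0}\varepsilon^2N_p(E,\varepsilon)=p\int_E(e_*-t)\,dt.$$

*The limit is the same if Step 1 is required to return local minimizers, or global minimizers, of (3).*

**Proof.** Theorem 4 gives the upper bound, which settles the case $\mathcal I(E)=0$. Otherwise apply Theorem 6 and note that $\mathcal I_\gamma(E)\to\mathcal I(E)$ as $\gamma\to0$. Both bounds hold for every admissible choice in Step 1, and this proves the last statement. □

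**Remark 2.** The same limit holds for the block Lanczos eigenvalue method with block size $p\ge2$, stopped when the $p$ lowest Ritz pairs have Frobenius residual at most $\varepsilon$. For the upper bound, use Lemma 1 with $\omega=0$ in place of Lemma 3. For the lower bound, use the same matrices. In the decoupled model, $u$ lies in the span of the $p$ lowest Ritz vectors, so the residual is $\beta_k>\varepsilon$. This inequality persists for small $s$.

### 4.1. An explicit example for arbitrary stationary points

The matrices of Theorem 6 are close to breakdown, and its proof uses (5). The convergence theory in [4] guarantees only stationarity of the inner solutions. The following example, built on the Jacobi matrix of the Hermite polynomials, covers every stationary point.

**Theorem 8.** *Let $p\ge1$, $n\ge2$, $0\le a<b$ and $0<\gamma<1$. Define $S\in\mathbb R^{n\times n}$ by $Se_1=0$ and $Se_{j+1}=\sqrt j\,e_j$, where the $e_j$ are the coordinate vectors. Put*

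$$h=\frac{b-a}{4\sqrt n},\qquad H=\frac{a+b}2I+h\,(S+S^T)\otimes I_p,\qquad G=\gamma h\,e_1\otimes I_p.$$

*Then the spectrum of $H$ lies in $(a,b)$. For $A=H^{1/2}$ and $B=A^{-1}G$, every stationary point of (3) at every step $k<n$ satisfies*

$$(1-\gamma)\frac{p(b-a)^2}{16n}\le\|R_k\|_F^2\le(1+\gamma)\frac{p(b-a)^2}{16n}.$$

**Proof.** The spectral inclusion follows from $\|S\|<\sqrt n$. The space $\mathcal K_k$ is spanned by the first $kp$ coordinate vectors. Let $Y$ consist of the first $kp$ rows of $X_k$, divided into $p\times p$ blocks $Y_1,\dots,Y_k$. By (6), $\|R_k\|_F^2=h^2k\|Y_k\|_F^2$.

Let $\hat S$ be the leading $kp\times kp$ part of $S\otimes I_p$. Put $\hat J=\hat S+\hat S^T$ and $F_j=e_j\otimes I_p\in\mathbb R^{kp\times p}$. Direct multiplication gives

$$\hat S\hat J-\hat J\hat S=I-kF_kF_k^T.$$

Equation (4) reads $\hat JY=Y\hat M+\gamma F_1$ with $\hat M$ symmetric. Therefore

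$$p-k\|Y_k\|_F^2=\mathrm{Tr}\big(Y^T\hat S(Y\hat M+\gamma F_1)\big)-\mathrm{Tr}\big((Y\hat M+\gamma F_1)^T\hat SY\big)=-\gamma\,\mathrm{Tr}(Y_2),$$

where $Y_2=0$ if $k=1$. Since $|\mathrm{Tr}(Y_2)|\le p$, the result follows. □

Thus, for $E=[a,b]$, no rule for choosing stationary points in Step 1 can lower the constant $p(b-a)^2/2$ of Theorem 4 by more than a factor of $8$.

### 4.2. Application to clustered singular values

Let $E$ be a finite union of disjoint intervals with widths $d_j>0$ and midpoints $c_j$. Then

$$\mathcal I(E)=\sum_jd_j\,(\max E-c_j).\tag{19}$$

One cluster of width $d$ gives $d^2/2$. Two clusters of width $d$ with midpoints at distance $D$ give $dD+d^2$. Adding a second narrow cluster can therefore multiply the worst-case constant by an arbitrarily large factor.

For the three families of test matrices in [4, Section 4.1], formula (19) gives the following values.

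| Family in [4] | Set $E$ containing the squared singular values | $\mathcal I(E)$ |
|---|---|---|
| Example 1 | $[100,144]$ | $968$ |
| Example 2 | $[1,102^2]$ | $\approx5.4\times10^7$ |
| Example 3 | $[0,10^{-6}]\cup[4,9]\cup[25,36]\cup[100,121]$ | $\approx1788.5$ |

The family on which PBLDM performed poorly, Example 2, has by far the largest constant. In Example 3, the cluster responsible for the ill-conditioning contributes only about $1.2\times10^{-4}$.

The small step counts reported in [4] cannot, however, be guaranteed from these sets alone. For Example 1 with $m=5000$ and $p=10$, six steps sufficed for the tolerance $10^{-3}$. Theorem 8 with $n=500$, $\gamma=1/2$ and $[a,b]=[100,144]$ gives a problem of the same size, with singular values in the same interval $[10,12]$. Its residual is at least $1.1$ at each of the first $499$ steps. Algorithm 1 then stops only when the Krylov space is all of $\mathbb R^{5000}$.

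## 5. Conclusions

For $p\ge2$, in exact arithmetic and with the projected problems solved to local minimizers, the worst-case number of PBLDM steps is $(p\,\mathcal I(E)+o(1))\varepsilon^{-2}$. The leading constant depends on the widths and relative positions of the clusters, and is unaffected by a shift of the spectrum or by finitely many outliers. Solving the projected problems globally does not improve it. When $E$ is an interval, no other choice of stationary points improves the order.

These are worst-case statements in which the dimension grows as the tolerance decreases. They do not describe typical data, inexact inner solves or rounding errors. For $p=1$ and $E=[a,b]$, Theorems 4 and 8 place the lower and upper limits of $\varepsilon^2N_1(E,\varepsilon)$ between $(b-a)^2/16$ and $(b-a)^2/2$. We have not determined the exact constant in that case.
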